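# A smoothing Newton method with a global doubly logarithmic bound for nuclear norm regularized matrix least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang, Sun and Toh solve the subproblems of their partial proximal point algorithm by a smoothing Newton method, whose convergence is eventually quadratic under constraint nondegeneracy. We design an extrapolated smoothing Newton method which keeps this property and has, in addition, a global bound that requires only feasibility. In exact real arithmetic with exact linear solves, it reaches residual $\varepsilon$ within $N^{O(p^2+s_2)}\log\log((\Lambda+\Delta)/\varepsilon)$ linear systems. Here $N$ is the number of primal and dual variables, $p$ is the smaller matrix dimension, $s_2$ is the number of inequalities, $\Lambda$ measures the size of the data, and $\Delta$ is the initial duality gap. No regularity constant appears. On a bounded family of nondegenerate $1\times2$ problems, the earlier method, run from the origin with exact solves and smoothing parameter at most one, needs $\Omega(\log(1/\varepsilon))$ iterations in the worst case.

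## 1 Introduction

We work in $\Re^{p\times q}$, $p\le q$, with the trace inner product. The Frobenius, nuclear and operator norms are written $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_2$. The soft thresholding operator $\mathcal D_\rho$ replaces each singular value $w$ of a matrix by $(w-\rho)_+$. The letter $c$ stands for an absolute constant, whose value may change from one occurrence to the next.

Our subject is the problem

$$\min_{X\in\Re^{p\times q}}\Big\{f(X):=\tfrac12\|\mathcal A(X)-b\|^2+\rho\|X\|_*+\langle C,X\rangle\ :\ \mathcal B(X)\in d+\mathcal Q\Big\},\tag{1}$$

where $\mathcal A$ and $\mathcal B$ are linear maps into $\Re^m$ and $\Re^{s_1+s_2}$, $\rho>0$, and $\mathcal Q=\{0\}^{s_1}\times\Re_+^{s_2}$. It models low rank approximation with a prescribed linear structure, for instance that of a transition matrix. Each step of the partial proximal point algorithm (PPA) of Jiang, Sun and Toh [14] has a center $X^0$ and a parameter $\sigma>0$, and solves

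$$\min\Big\{f_\sigma(X):=f(X)+\frac1{2\sigma}\|X-X^0\|^2\ :\ \mathcal B(X)\in d+\mathcal Q\Big\}\tag{2}$$

through its dual. Let $n=m+s_1+s_2\ge1$, $\widehat{\mathcal A}=(\mathcal A;\mathcal B)$, $\hat b=(b;d)$, $T=\mathrm{Diag}(I_m,0)$ and $\mathcal K=\Re^{m+s_1}\times\Re_+^{s_2}$. Put $W(y)=X^0-\sigma(C-\widehat{\mathcal A}^*y)$ and $X(y)=\mathcal D_{\rho\sigma}(W(y))$. The dual is

$$\min_{y\in\mathcal K}\Big\{\varphi(y):=\tfrac12\langle y,Ty\rangle+\frac{\|X(y)\|^2-\|X^0\|^2}{2\sigma}-\langle\hat b,y\rangle\Big\},\tag{3}$$

and its solutions are the zeros of $F(y):=y-\Pi_{\mathcal K}(y-\nabla\varphi(y))$, where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. The main result of [14], Theorem 4.3 there, says that the inexact smoothing Newton method of Gao and Sun [10] converges quadratically on this equation if the solution of (2) is constraint nondegenerate. The theorem does not cover degenerate problems, and it does not say when the fast convergence begins.

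Later work has weakened the hypothesis in related settings. Hu et al. [13] use an error bound and strict complementarity. Feng, Ding and Li [9] and Bao et al. [4] treat nonlinear semidefinite programs under weaker constraint qualifications and second order conditions. Ding, Feng and Li [8] handle degenerate polyhedral projections. Building on the Puiseux expansion of the central path [5], Mohammad-Nezhad, Sampourmahani and Terlaky [15] prove a doubly logarithmic bound for the final phase of an interior point method without strict complementarity. They need an admissible reparametrization exponent and a predictor regularity condition. In all these results, the fast rate holds in a neighborhood that depends on the instance. The best global bound we know for a smoothing Newton method is $O(\sqrt\nu\log(1/\varepsilon))$, proved by Dai et al. [7] for symmetric cone programs with barrier parameter $\nu$.

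Global doubly logarithmic bounds are known for other kinds of algorithms. Ye [24] obtained one for quadratic minimization over a ball, by combining Newton's method with a search on one multiplier. Renegar [20] obtained one, in arithmetic operations, for general semialgebraic problems by elimination techniques. We do not claim to improve these arithmetic bounds. Our question is whether a Newton method on (3) can have such a guarantee.

In this paper we show that it can. Set

$$N=n+pq,\qquad \nu=p+s_2+1,\qquad \Lambda=\max\{4,\nu,\sigma,\rho\sqrt p,\|\widehat{\mathcal A}\|,\|\hat b\|,\|C\|,\|X^0\|\},$$

and let $\Delta=\varphi(0)-\inf_{\mathcal K}\varphi$. Each iteration of our method solves at most two linear systems of order $n$. Theorem 4.2 states that, whenever (2) is feasible,

$$\|F(y^k)\|\le\varepsilon\qquad\text{for all }\varepsilon\in(0,1)\text{ and }k\ge N^{c(p^2+s_2)}\log\log\frac{\Lambda+\Delta}{\varepsilon},\tag{4}$$

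and that the convergence is Q-quadratic under constraint nondegeneracy. The bound (4) needs no Slater condition, nondegeneracy, strict complementarity or error bound, and it does not involve the size of the multipliers. Its leading factor is exponential in $p^2+s_2$ but polynomial in the other dimensions. Throughout, we assume exact real arithmetic, in which linear systems, singular value decompositions (SVDs) and scalar cubic equations are solved exactly.

The method follows a smoothing path and predicts distant points on it by a fitted linear recurrence. The fit is a form of minimal polynomial extrapolation [6, 19], regularized as in [22]. Extrapolation toward a singular end of an algebraic path goes back to [16], and our step length control resembles quadratic interval refinement [1]. The idea that a path is difficult at only boundedly many scales comes from linear programming [3, 23]. Our key observation is that the Gram matrix of consecutive increments of the path, taken in the local Hessian metric, is bounded and algebraic. It is therefore almost constant away from a bounded number of scales, so a linear dependence among the increments persists over a long stretch of the path.

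Section 2 collects the tools. Section 3 constructs the smoothing path and studies its Gram matrix. Section 4 presents the method, proves (4), and derives a bound for problem (1). Section 5 gives a logarithmic lower bound for the method of [14], and section 6 concludes.

## 2 Preliminaries

We begin with facts about (3). The function $\varphi$ is convex, and $\nabla\varphi(y)=Ty+\widehat{\mathcal A}X(y)-\hat b$ is Lipschitz with modulus $L_\varphi:=1+\sigma\|\widehat{\mathcal A}\|^2\le2\Lambda^3$. If (2) is feasible, it has a unique solution $\overline X$. Since the constraints are affine, (3) then has a solution as well, and $\min_{\mathcal K}\varphi=-f_\sigma(\overline X)$ [21, Section 28]. In this case $\Delta=\varphi(0)+f_\sigma(\overline X)$ is finite, and [14, Proposition 3.2] gives

$$\|X(y)-\overline X\|^2\le2\sigma\big(\varphi(y)-\min\nolimits_{\mathcal K}\varphi\big),\qquad y\in\mathcal K.\tag{5}$$

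Next we recall self-concordance; see [17, Chapter 4] and [18]. Let $\psi$ be a $C^3$ function on a bounded open convex set, with positive definite Hessian, that tends to $+\infty$ at the boundary. Write $\|u\|_y=\langle u,\nabla^2\psi(y)u\rangle^{1/2}$. The function is *self-concordant* if $|\psi'''(y)[u,u,u]|\le2\|u\|_y^3$ for all $y$ and $u$. This implies $|\psi'''(y)[u,v,v]|\le2\|u\|_y\|v\|_y^2$. Moreover, if $r=\|y'-y\|_y<1$, then $y'$ lies in the domain and

$$(1-r)\|u\|_y\le\|u\|_{y'}\le(1-r)^{-1}\|u\|_y.\tag{6}$$

Let $y^*$ be the minimizer of $\psi$, let $y^+=y-\nabla^2\psi(y)^{-1}\nabla\psi(y)$, and let $\lambda(y)=\|y^+-y\|_y$ be the Newton decrement. If $\lambda=\lambda(y)<1$, then

$$\|y-y^*\|_y\le\frac{\lambda}{1-\lambda},\qquad\lambda(y^+)\le\Big(\frac{\lambda}{1-\lambda}\Big)^2.\tag{7}$$

**Definition 2.1.** *For $0<\delta\le1/2$, a point $y$ is $\delta$-accurate for $\psi$ if it lies in the domain and $2\lambda(y)\le\delta$.*

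**Lemma 2.1.** *Let $\psi$ be self-concordant and $0<\delta\le1/2$.*

*(a) If $y$ is $\delta$-accurate, then $\|y-y^*\|_{y^*}\le\delta$ and $y^+$ is $\delta^2$-accurate.*

*(b) If $\|y-y^*\|_{y^*}\le\delta/4$, then $y$ is $\delta$-accurate.*

*Proof.* (a) Since $\lambda\le1/4$, (6) and (7) give $\|y-y^*\|_{y^*}\le\lambda/(1-2\lambda)\le2\lambda$ and $\lambda(y^+)\le2\lambda^2$.

(b) Let $r=\|y-y^*\|_{y^*}\le1/8$. Integrating the Hessian from $y^*$ to $y$ and using (6), we see that $\nabla\psi(y)$ has dual norm at most $r/(1-r)$ at $y^*$. Hence $\lambda(y)\le r/(1-r)^2\le2r$. □

We also need two facts about algebraic functions.

**Lemma 2.2.** *Let $V\subseteq\mathbb C^k$, $k\ge2$, be the zero set of $r$ polynomials of degree at most $D_0\ge1$. There is a nonzero polynomial $P$ of degree at most $D_0^r$ such that $P(z_1,z_2)=0$ at every $z\in V$ where $V$ has local dimension at most one.*

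*Proof.* By the Bézout inequality [12], the degrees of the irreducible components of $V$ sum to at most $D_0^r$. The points in question lie on components of dimension at most one. The projection of such a component to the first two coordinates lies in a plane curve of no larger degree. Multiply the equations of these curves. □

The second fact is a quantitative form of the Newton polygon argument. Its estimate does not involve the coefficients of the polynomial, and this is the source of the uniformity in (4).

**Lemma 2.3.** *Let $h>0$ and let $g:[0,\infty)\to[-1,1]$ be continuous. Suppose that $P(e^{-ht},g(t))=0$ for all $t\ge0$, where $P$ is a nonzero complex polynomial of degree at most $D\ge1$. Then there is a set $E\subset\Re$ of at most $D^2$ points such that*

$$|g(t)-g(t')|\le16\,e^{-hL/D}$$

*whenever $[t,t']\subset[0,\infty)$ is at distance at least $L>0$ from $E$.*

*Proof.* Write $P(u,w)=\sum_{i=0}^Du^iP_i(w)$ and $c_i=\max_{[-1,1]}|P_i|$. Let $E$ be the set of $\tau\in\Re$ at which two of the nonzero numbers $c_ie^{-ih\tau}$ coincide. Each pair of indices contributes at most one point, so $|E|\le D^2$.

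The logarithm of the ratio of two such numbers is affine in $\tau$, has slope at least $h$ in absolute value, and vanishes at a point of $E$. Thus one index $i$ gives the largest number on all of $[t,t']$, and the other numbers are smaller by a factor of at least $e^{hL}$. The equation $P=0$ yields

$$|P_i(g(\tau))|\le De^{-hL}c_i,\qquad\tau\in[t,t'].$$

Suppose that the interval $g([t,t'])$ has length $\omega>0$. Lagrange interpolation of $P_i$ at $D+1$ equally spaced points of this interval gives

$$c_i\le De^{-hL}c_i\sum_{k=0}^D\frac{2^D}{(\omega/D)^Dk!(D-k)!}\le De^{-hL}c_i\Big(\frac{4e}{\omega}\Big)^D.$$

Therefore $\omega\le4eD^{1/D}e^{-hL/D}\le16e^{-hL/D}$. □

## 3 A smoothing path for the inner subproblems

Fix $R\ge1$ and let $\mathcal K_R=\{y\in\mathcal K:\|y\|\le R\}$. For $x=(y,Z)\in\Re^n\times\Re^{p\times q}$, consider the convex quadratic function

$$\Phi(x)=\tfrac12\langle y,Ty\rangle+\frac{\|W(y)-\rho\sigma Z\|^2-\|X^0\|^2}{2\sigma}-\langle\hat b,y\rangle.$$

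The matrix $W-\mathcal D_{\rho\sigma}(W)$ is the projection of $W$ onto the operator norm ball of radius $\rho\sigma$ [14, Lemma 2.1]. Hence $\varphi(y)=\min_{\|Z\|_2\le1}\Phi(y,Z)$.

Let $\mathcal I$ index the last $s_2$ coordinates of $y$. On $\Omega=\operatorname{int}\mathcal K_R\times\{Z:\|Z\|_2<1\}$ define

$$\beta(x)=-\log\det(I-ZZ^T)-\sum_{i\in\mathcal I}\log y_i-\log(R^2-\|y\|^2).$$

This is a sum of standard self-concordant barriers, since $\det(I-ZZ^T)=\det\left[\begin{smallmatrix}I&Z\\Z^T&I\end{smallmatrix}\right]$. The function $e^{-\beta/\nu}$ is a weighted geometric mean of the concave functions $\det(I-ZZ^T)^{1/p}$, $y_i$ and $R^2-\|y\|^2$. It is therefore concave and positive, which gives

$$\nabla\beta(x)\nabla\beta(x)^T\preceq\nu\nabla^2\beta(x),\qquad\langle\nabla\beta(x),x'-x\rangle\le\nu\quad(x'\in\operatorname{cl}\Omega).\tag{8}$$

For $\mu>0$, put

$$\Psi_\mu=\Phi/\mu+\beta,\qquad\psi_\mu(y)=\min_Z\Psi_\mu(y,Z).$$

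One SVD gives the minimizer $Z_\mu(y)$. If $W(y)=U[\mathrm{Diag}(w)\ 0]V^T$, then $Z_\mu(y)=U[\mathrm{Diag}(z)\ 0]V^T$, where $z_i\in[0,1)$ is the unique solution of $\rho(w_i-\rho\sigma z_i)=2\mu z_i/(1-z_i^2)$. Indeed, this matrix makes $\nabla_Z\Psi_\mu$ vanish. The map $\widetilde{\mathcal D}_\mu(W):=W-\rho\sigma Z_\mu$ is a smoothing of $\mathcal D_{\rho\sigma}$, and

$$\mu\nabla\psi_\mu(y)=Ty+\widehat{\mathcal A}\widetilde{\mathcal D}_\mu(W(y))-\hat b-\mu\sum_{i\in\mathcal I}\frac{e_i}{y_i}+\frac{2\mu y}{R^2-\|y\|^2},\tag{9}$$

where $e_i$ is the $i$th unit vector. Thus a Newton step for $\psi_\mu$ is a smoothing Newton step for (3).

The function $\Psi_\mu$ is self-concordant, and so is $\psi_\mu$. To check the latter, let $u=(v,Z_\mu'(y)v)$. Then $\Psi_\mu''[u,(0,Y)]=0$ for every matrix $Y$, and consequently

$$\psi_\mu''[v,v]=\Psi_\mu''[u,u]=\min_Y\Psi_\mu''[(v,Y),(v,Y)],\qquad\psi_\mu'''[v,v,v]=\Psi_\mu'''[u,u,u].\tag{10}$$

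In particular, $\nabla^2\psi_\mu$ is a Schur complement of $\nabla^2\Psi_\mu$. It follows that the Newton decrement of $\psi_\mu$ at $y$ equals that of $\Psi_\mu$ at $(y,Z_\mu(y))$.

Now set

$$\mu_0=300\Lambda^3R^2,\qquad h=\frac1{100\sqrt\nu},\qquad\mu(t)=\mu_0e^{-ht}\quad(t\ge0).$$

Let $x(t)=(y(t),Z(t))$ minimize $\Psi_{\mu(t)}$. We write $H(t)=\nabla^2\psi_{\mu(t)}(y(t))$ and $\|v\|_t=\langle v,H(t)v\rangle^{1/2}$. "Accurate at $t$" will mean accurate for $\psi_{\mu(t)}$. Let $y^c$ have entries $R/\sqrt{s_2+2}$ on $\mathcal I$ and zero elsewhere.

**Proposition 3.1.** *(a) If $|t-t'|\le1$, then $\|v\|_{t'}\le2\|v\|_t$ for all $v$, and $\|y(t')-y(t)\|_t\le1/50$.*

*(b) The point $y^c$ is $\frac12$-accurate at $0$.*

*Proof.* (a) Let $\mathbf H=\nabla^2\Psi_{\mu(t)}(x(t))$. Differentiating $\nabla\Phi/\mu+\nabla\beta=0$ along the path gives $\mathbf H\dot x=h\nabla\beta$. By (8), $\langle\dot x,\mathbf H\dot x\rangle^{1/2}\le h\sqrt\nu=1/100$. Since $\dot{\mathbf H}=h\nabla^2\Phi/\mu+\beta'''[\dot x]$, we obtain $|\langle u,\dot{\mathbf H}u\rangle|\le0.03\langle u,\mathbf Hu\rangle$ for all $u$. So the norm defined by $\mathbf H$ changes by a factor of at most $e^{0.015}<2$ in unit time. By (10), the same holds for $\|\cdot\|_t$, and $\|\dot y(t)\|_t\le1/100$. Integration gives the second assertion.

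(b) With $Y=\widehat{\mathcal A}^*y-C-\rho Z$, we have

$$\Phi=\tfrac12\langle y,Ty\rangle+\langle X^0,Y\rangle+\tfrac\sigma2\|Y\|^2-\langle\hat b,y\rangle.$$

On $\Omega$ we have $\|Y\|\le3\Lambda R$, so $|\Phi|\le9\Lambda^3R^2$. The gradient of $\beta$ vanishes at $x^c=(y^c,0)$. If $u$ has local norm less than one at $x^c$, then $x^c+u\in\Omega$, and convexity gives

$$\langle\nabla\Psi_{\mu_0}(x^c),u\rangle\le\frac{\Phi(x^c+u)-\Phi(x^c)}{\mu_0}\le\frac1{16}.$$

Thus $x^c$ is $\frac18$-accurate for $\Psi_{\mu_0}$. Lemma 2.1(a) and (10) give $\|y^c-y(0)\|_0\le1/8$, and Lemma 2.1(b) applies. □

The next proposition relates the path to (3).

**Proposition 3.2.** *(a) If $y$ is $\frac12$-accurate for $\psi_\mu$, then $\varphi(y)-\min_{\mathcal K_R}\varphi\le2\nu\mu$.*

*(b) Let $y\in\mathcal K_R$ satisfy $\varphi(y)-\min_{\mathcal K_R}\varphi\le\varepsilon$. For every $y^\circ\in\mathcal K$ with $\|y^\circ\|\le R/2$,*

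$$\|F(y)\|\le\sqrt{2L_\varphi\varepsilon}+\frac2R\big(\varphi(y^\circ)-\inf\nolimits_{\mathcal K}\varphi\big).$$

*Proof.* (a) Let $x_\mu$ minimize $\Psi_\mu$, and let $x=(y,Z_\mu(y))$. Since $\nabla\Phi(x_\mu)=-\mu\nabla\beta(x_\mu)$, convexity and (8) give $\Phi(x_\mu)-\min_{\operatorname{cl}\Omega}\Phi\le\nu\mu$. By Lemma 2.1(a), $x-x_\mu$ has local norm at most $1/2$ at $x_\mu$. Expanding the quadratic $\Phi$ and using (8) again, we get

$$\Phi(x)-\Phi(x_\mu)\le\mu(\sqrt\nu/2+1/8)\le\nu\mu.$$

Finally, $\varphi(y)\le\Phi(x)$ and $\min_{\operatorname{cl}\Omega}\Phi=\min_{\mathcal K_R}\varphi$.

(b) Let $y_R$ minimize $\varphi$ on $\mathcal K_R$. By the optimality conditions, there is $\theta\ge0$ with $\theta(R-\|y_R\|)=0$ such that $y_R$ minimizes $\tilde\varphi:=\varphi+\theta\langle y_R,\cdot\rangle$ on $\mathcal K$. Comparing $y_R$ with $y^\circ$ gives

$$\theta R^2/2\le\varphi(y^\circ)-\inf\nolimits_{\mathcal K}\varphi.$$

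Also $\tilde\varphi(y)-\tilde\varphi(y_R)\le\varepsilon$, because $\theta\langle y_R,y-y_R\rangle\le0$.

Let $r=y-\Pi_{\mathcal K}(y-\nabla\tilde\varphi(y))$. Then $\langle\nabla\tilde\varphi(y),r\rangle\ge\|r\|^2$ and $y-r/L_\varphi\in\mathcal K$. Hence

$$\tilde\varphi(y_R)\le\tilde\varphi(y-r/L_\varphi)\le\tilde\varphi(y)-\|r\|^2/(2L_\varphi),$$

so $\|r\|^2\le2L_\varphi\varepsilon$. Since $\|F(y)-r\|\le\theta R$, the assertion follows. □

### 3.1 The Gram matrix of the increments

Define

$$v(t)=y(t+1)-y(t),\qquad G_{ik}(t)=\langle v(t+i),H(t)v(t+k)\rangle,\quad0\le i,k\le n.$$

**Proposition 3.3.** *There are an integer $1\le D\le N^{c(p^2+s_2)}$ and a set $E\subset\Re$ of at most $(n+1)^2D^2$ points such that, for all $i$ and $k$,*

$$|G_{ik}(t)-G_{ik}(t')|\le4^{n+2}e^{-hL/D}$$

*whenever $[t,t']\subset[0,\infty)$ is at distance at least $L>0$ from $E$.*

*Proof.* Proposition 3.1(a) gives $|G_{ik}|\le4^n$. By Lemma 2.3, applied to each $4^{-n}G_{ik}$, it suffices to find a nonzero polynomial of degree at most $N^{c(p^2+s_2)}$ that vanishes at all points $(\mu(t),G_{ik}(t))$. As in the theory of systems with few quadratic constraints [11], we express $x$ through a small number of multipliers.

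Let $\omega=(S,u,\theta)$ be defined by

$$S(I-ZZ^T)=I,\qquad u_iy_i=1\ \ (i\in\mathcal I),\qquad\theta(R^2-y^Ty)=1.\tag{11}$$

There are $r=p^2+s_2+1$ scalar equations here, and $\omega$ has $r$ entries. Extending $u$ by zeros, we can write the stationarity condition as

$$\nabla\Phi(x)+\mu\,(2\theta y-u,\ 2SZ)=0.\tag{12}$$

For fixed $(\mu,\omega)$, this is a linear system in $x$ of order $N$. Its matrix is positive definite on the path. By Cramer's rule, $x=\xi(\mu,\omega)/\xi_0(\mu,\omega)$, where $\xi$ and $\xi_0$ are polynomial of degree at most $2N$, and the determinant $\xi_0$ is nonzero on the path. Substitute this expression into (11) and multiply by $\xi_0^2$. The result is a system $\Sigma(\mu,\omega)=0$ of $r$ equations of degree at most $4N+1$.

We claim that, near any point of the path, the complex solutions of $\Sigma=0$ have $\omega$ equal to a holomorphic function of $\mu$. At such a solution $\xi_0\ne0$, and $x=\xi/\xi_0$ is near the path and satisfies (11) and (12). Hence $x$ solves the rational equation $\nabla\Phi(x)+\mu\nabla\beta(x)=0$, whose Jacobian in $x$ is nonsingular on the path. The holomorphic implicit function theorem determines $x$ from $\mu$, and (11) then determines $\omega$. This proves the claim.

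The Hessian of $\beta$ is block diagonal, with blocks

$$\mathrm{Diag}(u)^2+2\theta I+4\theta^2yy^T\qquad\text{and}\qquad Y\mapsto2SY+2S(YZ^T+ZY^T)SZ.$$

Along the path, the entries of $\mu\xi_0^2\nabla^2\Psi_\mu$ are therefore given by polynomials in $(\mu,\omega)$ of degree at most $4N+3$. The entries of a Schur complement are ratios of minors. So those of $H(t)$ are rational in $(\mu,\omega)$, of degree $O(N^2)$, with a common denominator that is nonzero on the path.

Let $(\tau_1,\dots,\tau_5)=(0,i,i+1,k,k+1)$, and let $\omega^l$ be the value of $\omega$ at time $t+\tau_l$. We have shown that $G_{ik}(t)=P_1/P_0$, where $P_0$ and $P_1$ are polynomials of degree $O(N^2)$ in $(\mu(t),\omega^1,\dots,\omega^5)$, and $P_0\ne0$ on the path. Consider the $5r+1$ equations

$$\Sigma(e^{-h\tau_l}\mu,\omega^l)=0\quad(l=1,\dots,5),\qquad gP_0=P_1$$

in the complex unknowns $(\mu,g,\omega^1,\dots,\omega^5)$. Every $t\ge0$ gives a solution with $(\mu,g)=(\mu(t),G_{ik}(t))$. By the claim, the solution set has local dimension at most one there. Lemma 2.2 now gives a polynomial of degree at most $(cN^2)^{5r+1}$. Since $N\ge2$, this degree is of the required size. □

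## 4 An extrapolated smoothing Newton method for solving the inner subproblems

Let

$$\gamma=2^{12n},\qquad M_0=n+2,\qquad\delta_M=\gamma^{-4M}.$$

For an integer $j\ge0$, an *$M$-window at $j$* is a list $\hat y_j,\dots,\hat y_{j+n+1}$ in which each $\hat y_l$ is $\delta_M$-accurate at $l$.

One can always move along the path slowly. If $\hat y_l$ is $\delta_{M_0}$-accurate at $l$, then Lemma 2.1(a) and Proposition 3.1(a) give

$$\|\hat y_l-y(l+1)\|_{l+1}\le2\delta_{M_0}+1/50\le1/8.$$

So $\hat y_l$ is $\frac12$-accurate at $l+1$, and $\lceil\log_2(48nM_0)\rceil$ Newton steps make it $\delta_{M_0}$-accurate there. We call this a *short step*. The same number of Newton steps makes $y^c$ $\delta_{M_0}$-accurate at $0$. The following algorithm attempts much longer steps. It uses neither $D$ nor $E$.

**Algorithm 1: An extrapolated smoothing Newton method.** The input is $R\ge1$ and $\varepsilon\in(0,1)$.

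**Step 0.** Put $J=\lceil h^{-1}\log(2\nu\mu_0/\varepsilon)\rceil$, $j=0$ and $M=M_0$. Compute an $M_0$-window at $0$ from $y^c$ by short steps.

**Step 1.** If $j\ge J$, return $\hat y_j$.

**Step 2.** Let $\hat v_l=\hat y_{l+1}-\hat y_l$ for $j\le l\le j+n$. Among real vectors $a=(a_0,\dots,a_n)$ with $a_n=1$, minimize

$$\Big\|\sum_{i=0}^na_i\hat v_{j+i}\Big\|_{\hat y_j}^2+\delta_M^2\sum_{i=0}^na_i^2,\tag{13}$$

where $\|\cdot\|_{\hat y_j}$ is the local norm of $\psi_{\mu(j)}$.

**Step 3.** Put $\tilde v_l=\hat v_l$ for $j\le l<j+n$, and continue by $\tilde v_{l+n}=-\sum_{i<n}a_i\tilde v_{l+i}$. Compute the predictions

$$\tilde y_l=\hat y_j+\sum_{i=j}^{l-1}\tilde v_i,\qquad j+M\le l\le j+M+n+1.$$

**Step 4.** Apply three Newton steps for $\psi_{\mu(l)}$ to each $\tilde y_l$. The pass *succeeds* if all points stay in $\operatorname{int}\mathcal K_R$ and the results form a $2M$-window at $j+M$. In that case, adopt this window, replace $(j,M)$ by $(j+M,2M)$, and go to Step 1.

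**Step 5.** Otherwise the pass *fails*. If $M>M_0$, keep the window and halve $M$. If $M=M_0$, compute an $M_0$-window at $j+M_0$ by $M_0$ short steps, and replace $j$ by $j+M_0$. Go to Step 1.

At each visit to Step 1, the algorithm holds an $M$-window at $j$. We shall show that the pass succeeds if, with $\delta=\delta_M$,

$$|G_{ik}(l)-G_{ik}(j)|\le\delta^2\qquad\text{for }0\le i,k\le n\text{ and }j\le l\le j+M.\tag{14}$$

Identify $a\in\mathbb C^{n+1}$ with the polynomial $\sum_ia_iz^i$. Define $\|a\|_1=\sum_i|a_i|$ and the seminorm

$$|a|_l=\Big\|\sum_{i=0}^na_iv(l+i)\Big\|_l,$$

where $\|\cdot\|_l$ is extended to a Hermitian norm on $\mathbb C^n$. Since $|a|_l^2=\sum_{i,k}a_i\bar a_kG_{ik}(l)$, condition (14) implies

$$|a|_l\le|a|_j+\delta\|a\|_1,\qquad j\le l\le j+M.\tag{15}$$

The $n+1$ vectors $v(j),\dots,v(j+n)$ are linearly dependent, and by (15) the dependence persists approximately. However, its leading coefficient may be tiny, which would make the recurrence unstable. The next lemma removes this difficulty.

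**Lemma 4.1.** *Under (14), there is a real monic polynomial $a^*$ of degree $n$ with $\|a^*\|_1\le5^n$ and $|a^*|_j\le40^n\delta$.*

*Proof.* If $\deg a<n$, then Proposition 3.1(a) and (15) give

$$|za|_j\le2|a|_{j+1}\le2|a|_j+2\delta\|a\|_1.\tag{16}$$

Take a nonzero real polynomial of degree at most $n$ whose seminorm $|\cdot|_j$ is zero. After scaling, it has the form $a^{(0)}(z)\prod_{l=1}^k(1-z/z_l)$. Here $|z_l|>4$, and $a^{(0)}$ is real and monic with all roots of modulus at most $4$. Put $a^{(i)}=(1-z/z_i)a^{(i-1)}$ for $1\le i\le k$. Then $|a^{(k)}|_j=0$, and $\|a^{(i)}\|_1\le5^n$ for all $i$.

From $a^{(i-1)}=a^{(i)}+za^{(i-1)}/z_i$ and (16), we get

$$|a^{(i-1)}|_j\le|a^{(i)}|_j+\tfrac12|a^{(i-1)}|_j+\tfrac125^n\delta,$$

that is, $|a^{(i-1)}|_j\le2|a^{(i)}|_j+5^n\delta$.

Let $a^*=z^{n-\deg a^{(0)}}a^{(0)}$. We pass from $a^{(k)}$ to $a^*$ by at most $n$ removals of a factor and at most $n$ multiplications by $z$. Each operation at most doubles the seminorm and adds $2\cdot5^n\delta$. Hence $|a^*|_j\le2\cdot5^n(4^n-1)\delta\le40^n\delta$. □

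**Proposition 4.1.** *If (14) holds, the pass at $(j,M)$ succeeds.*

*Proof.* By Lemma 2.1(a) and Proposition 3.1(a), $\|\hat y_{j+i}-y(j+i)\|_j\le2^i\delta$ for $0\le i\le n+1$. Therefore

$$\|\hat v_{j+i}-v(j+i)\|_j\le3\cdot2^i\delta\le6^n\delta,\qquad0\le i\le n.\tag{17}$$

By (6), the norms $\|\cdot\|_{\hat y_j}$ and $\|\cdot\|_j$ agree within a factor of two. So the square root of (13) at $a^*$ is at most $2(40^n+30^n)\delta+5^n\delta\le200^n\delta$. The minimizer $a$ thus satisfies

$$\|a\|_1\le\sqrt{n+1}\,200^n\le400^n,\qquad\Big\|\sum_ia_i\hat v_{j+i}\Big\|_j\le2\cdot200^n\delta.$$

Together with (15) and (17), this gives

$$|a|_l\le(2\cdot200^n+2400^n+400^n)\delta\le\gamma\delta,\qquad j\le l\le j+M.$$

Let $r_l=\|\tilde v_l-v(l)\|_j$. Then $r_l\le\gamma\delta$ for $j\le l<j+n$. For $j\le l\le j+M$, the recurrence and Proposition 3.1(a) yield

$$r_{l+n}\le400^n\max_{0\le i<n}r_{l+i}+2^{l-j}\gamma\delta.$$

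By induction, $r_{l+n}\le\gamma^{l-j+2}\delta$. Hence $r_l\le\gamma^{M+2}\delta$ for $j\le l\le j+M+n$.

Since $M\ge n+2$, each prediction satisfies

$$\|\tilde y_l-y(l)\|_l\le2^{M+n+1}(M+n+2)\gamma^{M+2}\delta\le4^{2M-1}\gamma^{2M}\delta\le\tfrac14\gamma^{-M}.$$

By Lemma 2.1, $\tilde y_l$ is $\gamma^{-M}$-accurate at $l$. Three Newton steps make it $\gamma^{-8M}$-accurate, and $\gamma^{-8M}=\delta_{2M}$. □

In the counts below we include every linear system of order $n$, whether it serves a Newton step, an accuracy test or the fit (13).

**Theorem 4.1.** *For arbitrary data, $R\ge1$ and $\varepsilon\in(0,1)$, Algorithm 1 returns $y\in\mathcal K_R$ with $\varphi(y)-\min_{\mathcal K_R}\varphi\le\varepsilon$. The number of linear systems it solves is at most*

$$\min\Big\{N^{c(p^2+s_2)}\log\log\frac{\Lambda R}{\varepsilon},\ \ c\Big(n+\sqrt\nu\log\frac{\Lambda R}{\varepsilon}\Big)\log(2n)\Big\}.\tag{18}$$

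*If (2) is feasible and (3) has a solution of norm at most $R$, then $\|X(y)-\overline X\|^2\le2\sigma\varepsilon$.*

*Proof.* The assertions about the output follow from Proposition 3.2(a), the choice of $J$, and (5). Note that $J=O(\sqrt\nu\log(\Lambda R/\varepsilon))$. Step 0 and each pass use $O(n\log(2n))$ linear systems, so it remains to count the passes.

At most $J/M_0+1$ passes increase $j$. Every other pass halves $M$, and there are no more halvings than successes. This proves termination and the second bound in (18).

For the first bound, observe that $M\le j+M_0$ holds initially and is preserved. Passes take place only when $j<J$, so they use at most $\ell:=1+\log_2(1+J)$ different values of $M$.

Take $D$ and $E$ from Proposition 3.3, and let $K=76nD/h$. If $\operatorname{dist}(j,E)\ge KM$, then $[j,j+M]$ is at distance at least $75nDM/h$ from $E$. Since $e^{75}>2^{108}$, the left side of (14) is then at most

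$$4^{n+2}e^{-75nM}\le\gamma\cdot\gamma^{-9M}\le\delta_M^2.$$

By Proposition 4.1, a pass can therefore fail only if $\operatorname{dist}(j,E)<KM$.

Fix a value of $M$. Between two failures with this value, $j$ increases by at least $M/2$. Indeed, if $M=M_0$, the first failure itself advances $j$ by $M$. If $M>M_0$, the value $M$ can be regained only through a success with step $M/2$. Hence there are at most $|E|(4K+1)$ failures for each value of $M$, and at most $|E|(4K+1)\ell$ in total.

The number of successes exceeds the number of halvings by at most $\ell$. So there are at most $(2|E|(4K+1)+1)\ell$ passes. Both $|E|$ and $K$ are at most $N^{c(p^2+s_2)}$, and $\ell=O(\log N+\log\log(\Lambda R/\varepsilon))$. As $N\ge2$ and $\Lambda\ge4$, the first bound follows. □

We now remove the inputs $R$ and $\varepsilon$, and add a local step that preserves the quadratic rate of [14]. For $\tau>0$, let $\chi$ be the Huber function:

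$$\chi(\tau,t)=\frac{(t+\tau/2)^2}{2\tau}\ \text{ if }|t|<\tau/2,\qquad\chi(\tau,t)=(t)_+\ \text{ otherwise}.$$

Replace $(\cdot)_+$ by $\chi(\tau,\cdot)$ in $\Pi_{\mathcal K}$ and in the function $(w-\rho\sigma)_+-(-w-\rho\sigma)_+$ that generates $\mathcal D_{\rho\sigma}$. This turns $F(y)$ into the smoothing function $\Upsilon(\tau,y)$ of [14], with $\Upsilon(0,\cdot)=F$. By [14, Proposition 4.1], $\Upsilon$ is Lipschitz and is continuously differentiable for $\tau>0$. By the same proposition, at every zero $\bar y$ of $F$,

$$\Upsilon(\tau,y)-\tau\Upsilon'_\tau(\tau,y)-\Upsilon'_y(\tau,y)(y-\bar y)=O(\tau^2+\|y-\bar y\|^2)\quad\text{as }\tau\downarrow0,\ y\to\bar y.\tag{19}$$

Let the columns of $U_0$ and $V_0$ span the kernels of $\overline X^T$ and $\overline X$. *Constraint nondegeneracy* at $\overline X$ means that the components of $\mathcal B$ belonging to the equalities and the active inequalities are linearly independent on the subspace $\{Y:U_0^TYV_0=0\}$. Under this condition, the $y$-block of every element of the generalized Jacobian $\partial\Upsilon(0,\bar y)$ is a $P$-matrix [14, Proposition 4.2]. By compactness, $\Upsilon'_y(\tau,y)$ then has a uniformly bounded inverse for $(\tau,y)$ near $(0,\bar y)$ with $\tau>0$.

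**Algorithm 2.** Define $R_0=\Lambda$ and $\log_2R_{i+1}=(\log_2R_i)^2$. Run $i$ is Algorithm 1 with input $(R_i,R_i^{-2})$, and the runs are executed consecutively. Choose any $y^0\in\Re^n$. For $k=0,1,\dots$:

**Step 1.** Let $\tau=\|F(y^k)\|$. If $\tau=0$, stop and regard the sequence as constant from now on.

**Step 2.** Advance the current run by one linear system. If the run ends, its output is a candidate.

**Step 3.** If $\Upsilon'_y(\tau,y^k)$ is nonsingular, form the candidate

$$z^k=y^k-\Upsilon'_y(\tau,y^k)^{-1}\big(\Upsilon(\tau,y^k)-\tau\Upsilon'_\tau(\tau,y^k)\big).$$

**Step 4.** Let $y^{k+1}$ minimize $\|F\|$ among $y^k$ and the candidates.

**Theorem 4.2.** *Suppose that (2) is feasible, and let $\{y^k\}$ be generated by Algorithm 2.*

*(a)* (**Global rate**) *For every $\varepsilon\in(0,1)$,*

$$\|F(y^k)\|\le\varepsilon\qquad\text{for all }k\ge N^{c(p^2+s_2)}\log\log\frac{\Lambda+\Delta}{\varepsilon}.$$

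*(b)* (**Local rate**) *If constraint nondegeneracy holds at $\overline X$, then $y^k$ converges to the unique solution $\bar y$ of (3), and $\|y^{k+1}-\bar y\|=O(\|y^k-\bar y\|^2)$.*

*Proof.* (a) By Proposition 3.2(b) with $y^\circ=0$, the output $y$ of run $i$ satisfies

$$\|F(y)\|\le\frac{\sqrt{2L_\varphi}+2\Delta}{R_i}\le\frac{(\Lambda+\Delta)^2}{R_i}.$$

Let $\ell_i=\log_2R_i\ge2$, and let $\Gamma$ be the factor $N^{c(p^2+s_2)}$ in (18). Run $i$ uses at most $\Gamma\log\log(R_i^4)\le3\Gamma\log\ell_i$ linear systems. Since $\log\ell_i$ doubles with each run, run $i$ ends within the first $6\Gamma\log\ell_i$ iterations.

Take the first $i$ with $R_i\ge(\Lambda+\Delta)^2/\varepsilon$. Then $i\ge1$, and

$$\log\ell_i=2\log\ell_{i-1}=O\Big(\log\log\frac{\Lambda+\Delta}{\varepsilon}\Big).$$

The assertion follows because $\|F(y^k)\|$ never increases.

(b) Let $\bar y$ solve (3). Use the bound on $(\Upsilon'_y)^{-1}$ in (19) and let $\tau\downarrow0$. We obtain a constant $c'$, depending on the problem, such that

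$$\|y-\bar y\|\le c'\|F(y)\|\qquad\text{for }y\text{ near }\bar y.\tag{20}$$

So $\bar y$ is an isolated solution, and by convexity it is the only one.

Let $\check y^k=y^k-F(y^k)\in\mathcal K$. The vector $g^k=F(y^k)+\nabla\varphi(\check y^k)-\nabla\varphi(y^k)$ is a subgradient at $\check y^k$ of $\varphi$ plus the indicator function of $\mathcal K$. Thus

$$\varphi(\check y^k)-\varphi(\bar y)\le\|g^k\|\,\|\check y^k-\bar y\|,$$

and $g^k\to0$ by (a). By convexity and uniqueness, the ratio $(\varphi(y)-\varphi(\bar y))/\|y-\bar y\|$ is bounded away from zero for $y\in\mathcal K$ outside any ball around $\bar y$. Hence $\check y^k\to\bar y$, and so $y^k\to\bar y$.

For large $k$, the candidate $z^k$ is defined. Since $\tau=O(\|y^k-\bar y\|)$, (19) gives $\|z^k-\bar y\|=O(\|y^k-\bar y\|^2)$. Finally, (20) and Step 4 yield $\|y^{k+1}-\bar y\|\le c'\|F(z^k)\|=O(\|y^k-\bar y\|^2)$. □

The parameter $\sigma$ enters the first bound in (18) only under the double logarithm. We can therefore take it so large that one proximal step solves (1) to the required tolerance. Define

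$$\mathrm{res}(X,y)=\max\Big\{\operatorname{dist}\big(\widehat{\mathcal A}^*y-C,\ \rho\,\partial\|X\|_*\big),\ \big\|y-\Pi_{\mathcal K}(y-Ty-\widehat{\mathcal A}X+\hat b)\big\|\Big\}.$$

Its zeros are the KKT pairs of (1). Let $\Lambda_0$ be the maximum that defines $\Lambda$, with $\sigma$ and $\|X^0\|$ left out.

**Corollary 4.1.** *Suppose that (1) has a KKT pair $(X^*,y^*)$ with $\|X^*\|,\|y^*\|\le R/2$, where $R\ge1$. Let $\varepsilon\in(0,1)$, $X^0=0$ and $\sigma=6\Lambda_0R^2/\varepsilon^2$. Algorithm 1 with input $(R,\varepsilon^2/(8L_\varphi))$ returns $y$ with $\mathrm{res}(X(y),y)\le\varepsilon$ after at most $N^{c(p^2+s_2)}\log\log(\Lambda_0R/\varepsilon)$ linear systems.*

*Proof.* The count follows from Theorem 4.1. Since $\widehat{\mathcal A}^*y-C-X(y)/\sigma\in\rho\,\partial\|X(y)\|_*$, it suffices to bound $\|F(y)\|$ and $\|X(y)\|/\sigma$ by $\varepsilon$.

The KKT conditions give $\|\widehat{\mathcal A}^*y^*-C\|_2\le\rho$, so $X(y^*)=0$. They also give

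$$\varphi(y^*)=\tfrac12\langle y^*,Ty^*\rangle-\langle\hat b,y^*\rangle=-f(X^*).$$

As $\inf_{\mathcal K}\varphi\ge-f_\sigma(X^*)$, we have $\varphi(y^*)-\inf_{\mathcal K}\varphi\le R^2/(8\sigma)$. Proposition 3.2(b) with $y^\circ=y^*$ now yields $\|F(y)\|\le\varepsilon/2+R/(4\sigma)\le\varepsilon$. Moreover,

$$\frac{\|X(y)\|^2}{2\sigma}\le\varphi(y)+\Lambda_0R\le\varphi(y^*)+1+\Lambda_0R\le3\Lambda_0R^2,$$

which gives $\|X(y)\|/\sigma\le\varepsilon$. □

### 4.1 Implementation of the extrapolated method

By (9), the Newton matrix in Algorithm 1 is $T+\sigma\widehat{\mathcal A}\widetilde{\mathcal D}'_\mu(W)\widehat{\mathcal A}^*$ plus a diagonal matrix and a matrix of rank at most one. It is symmetric positive definite. The operator $\widetilde{\mathcal D}_\mu$ is generated by a smooth odd scalar function, so its derivative has the divided difference form of [14, (33)]. Each linear system therefore requires at most one SVD and $p$ scalar cubic equations.

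The recurrence in Step 3 need not be run term by term. The list $(\tilde y_l,\tilde v_l,\dots,\tilde v_{l+n-1})$ is advanced by a fixed matrix of order $n+1$, whose $M$th power takes $O(n^3\log M)$ operations by repeated squaring. Hence the arithmetic work in a pass is polynomial in $N$ and $\log\log(\Lambda R/\varepsilon)$. The elimination in section 3.1 is used only in the analysis.

## 5 A lower bound for the Huber smoothing Newton method

We show that the method of [14] satisfies no bound of the form (4), even on nondegenerate problems. That method fixes $\kappa>0$ and works with $G(\tau,y)=\Upsilon(\tau,y)+\kappa\tau y$. With exact solves, an iteration at $(\tau,y)$ selects a target $\tau^+$, solves

$$G+(\tau^+-\tau)G'_\tau+G'_y\,(y^+-y)=0,$$

and moves toward $(\tau^+,y^+)$ with a step length in $(0,1]$. Its targets satisfy $0<\tau^+\le\tau$ [14, Theorem 4.1]. We use nothing else about the targets or the line search.

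For $\eta\in(0,1]$, take $p=1$, $q=2$, $m=0$, $C=0$, $\rho=\sigma=1$, $X^0=(1,1+\eta)$, and the single constraint $X_{11}=0$. The solution $\overline X=(0,\eta)$ has full row rank, so constraint nondegeneracy holds. Here $N=3$, $\Lambda=4$ and $\Delta<1$. Algorithm 2 therefore reaches residual $\varepsilon$ in $O(\log\log(5/\varepsilon))$ iterations, uniformly in $\eta$.

**Proposition 5.1.** *Let $0<\varepsilon\le1/13$, $\eta=(13\varepsilon)^{2/3}$ and $\vartheta=\min\{1/180,\ 8\kappa/(8\kappa+1)\}$. Apply the method of [14], with exact solves, to this problem from $y^0=0$ and $\tau^0\in(0,1]$. Then*

$$|F(y^k)|>\varepsilon\qquad\text{for all }k\le\frac{\log(1/(13\varepsilon))}{3\log(1/\vartheta)}.$$

*Proof.* Put $u=y+1$, $w=\sqrt{u^2+(1+\eta)^2}$ and $t=w-1$. Suppose that $\sqrt\eta\le u\le1$ and $0<\tau\le1$. Then $1<w<3$ and $u^2/4\le t\le3u^2/2$. With $\chi=\chi(\tau,t)$, we have

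$$F=\frac{ut}{w}\ge\frac{u^3}{12},\qquad G=\frac{u\chi}{w}+\kappa\tau(u-1).$$

The partial derivatives of $\chi$ satisfy $\chi=t\chi_t+\tau\chi_\tau$, $\frac12\le\chi_t\le1$ and $0\le\chi_\tau\le\frac18$. Hence

$$G'_y=\frac\chi w+\kappa\tau+\alpha,\qquad\alpha:=\frac{u^2(\chi_t-\tau\chi_\tau)}{w^3}\in\Big[\frac{u^2}{72},\,u^2\Big].$$

In particular, $0<G'_y\le\frac52u^2+(\kappa+\frac18)\tau$. For $u^+=y^++1$, the Newton equation gives

$$G'_yu^+=u\Big(\alpha+(\tau-\tau^+)\Big(\frac{\chi_\tau}{w}+\kappa\Big)\Big)+\kappa\tau^+\ge u(\alpha+\kappa\tau)$$

and

$$G'_y(1-u^+)=(1-u)(G'_y-\kappa\tau^+)+\frac uw\big(\chi-(\tau-\tau^+)\chi_\tau\big)\ge0.$$

Thus $\vartheta u\le u^+\le1$, and the same bounds hold after a shorter step.

Initially $u=1$. By induction, $\vartheta^k\le y^k+1\le1$ as long as $\vartheta^k\ge\sqrt\eta$. For these $k$ we have $F(y^k)\ge\eta^{3/2}/12>\varepsilon$. □

## 6 Conclusion

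We have given a smoothing Newton method that solves every feasible subproblem of the partial PPA with a number of linear systems that is doubly logarithmic in the accuracy. The bound holds from the first iteration, and its leading factor depends only on the dimensions. The method retains Q-quadratic convergence under constraint nondegeneracy. A single proximal step gives a similar bound for the original problem, provided a bound on a KKT pair is known.

These results concern exact arithmetic. Unlike [14], we have not treated inexact linear solves, and we make no claim about bit complexity or practical speed. The main open question is whether the exponential dependence on $p^2+s_2$ can be removed. The exponential lower bound for log-barrier path following in linear programming [2] suggests that this will take more than a better predictor.
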